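\documentclass[sigconf, nonacm]{acmart}

\usepackage{enumitem}

\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\FIX}{\texttt{FIX}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}

\title{The Price of Fixed Summation Trees in the Red-Blue Pebble Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the red-blue pebble game with partial computations (PRBP), the inputs of an operation can be summed in any order. Papp, Sobczyk and Yzelman~\cite{prbp} showed that this can save a large amount of I/O. However, the best order may depend on the size of the fast memory, and in floating-point arithmetic, so may the result. We ask how much of the saving survives if the summation trees must be the same for several memory sizes, while the pebbling strategy is still optimized for each size separately.

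We determine the worst-case loss, up to logarithmic factors, for one-level DAGs, where every node is a source or a sink. On $n$ nodes, the best fixed trees lose a factor $n^{1/4}$ for two memory sizes, $n^{(k-1)/(3k-2)}$ for $k$ sizes, and $n^{1/3}$ for all sizes. In terms of the maximum in-degree $\Delta$, these factors are $\Delta^{1/3}$, $\Delta^{(k-1)/(2k-1)}$ and $\sqrt{\Delta}$. The lower bounds cover trees of any shape and strategies with re-computation. They weaken by only a factor $\alpha$ if the fixed trees receive $\alpha$ times more fast memory. The upper bounds in terms of $n$ extend to arbitrary DAGs if $n$ is added to the PRBP optimum.
\end{abstract}

\keywords{Red-blue pebble game, partial computation, summation trees, reproducibility, lower bounds}

\maketitle

\section{Introduction}

Large computations often spend more time on moving data than on arithmetic. The red-blue pebble game (RBP) of Hong and Kung~\cite{hk} measures this traffic between a fast memory of size $r$ and an unbounded slow memory. The computation is a directed acyclic graph (DAG) with $n$ nodes, $m$ edges and no isolated nodes. Red pebbles stand for values in fast memory, and blue pebbles for values in slow memory. There are four moves:
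\begin{enumerate}[label=\arabic*), leftmargin=1.5em, topsep=4pt, itemsep=2pt]
 \item \textsc{save}: a node with a red pebble receives a blue pebble.
 \item \textsc{load}: a node with a blue pebble receives a red pebble.
 \item \textsc{compute}: a non-source node whose in-neighbors all have red pebbles receives a red pebble.
 \item \textsc{delete}: a red pebble is removed.
\end{enumerate}
A strategy starts with blue pebbles on the sources, never uses more than $r$ red pebbles, and ends with blue pebbles on the sinks. Its cost is the number of saves and loads.

If an operation is associative and commutative, its inputs need not be in fast memory together. Following Sobczyk~\cite{partial}, Papp, Sobczyk and Yzelman~\cite{prbp} capture this in the partial-computing game PRBP, where the inputs of a node are added one by one, in an order chosen by the strategy. They show that this can reduce the cost by a factor linear in $n$.

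A PRBP strategy thus makes two decisions: which additions to perform, and how to schedule them. Both may depend on $r$. Adapting the schedule to the machine is harmless. Adapting the additions is not, since floating-point addition is not associative, and two machines may then return different answers. A standard remedy is to fix one summation tree for every sum~\cite{tbik, taming}.

This suggests a strengthening of the results in~\cite{prbp}. Can the savings of partial computations be obtained with summation trees that do not depend on $r$? Equivalently, can we split the nodes of large in-degree once, and then play the ordinary game RBP on every machine? For a single memory size the answer is yes, at the expense of two extra pebbles.

We show that the answer is no for two sizes already, and we determine how the loss grows with the number of sizes. Our examples are \emph{one-level DAGs}, in which every node is a source or a sink. Such a DAG describes a family of sums $y_v=\sum_{u} f_{uv}(x_u)$, where the functions $f_{uv}$ are part of the program and only the values cause I/O. Up to logarithmic factors, the worst-case ratio between the best fixed trees and PRBP on these DAGs is as follows.
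\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 memory sizes & two & $k$ & all \\ \hline
 at most $n$ nodes & $n^{1/4}$ & $n^{(k-1)/(3k-2)}$ & $n^{1/3}$ \\
 in-degree at most $\Delta$ & $\Delta^{1/3}$ & $\Delta^{(k-1)/(2k-1)}$ & $\Delta^{1/2}$
\end{tabular}
\end{center}
The lower bounds hold even if the trees are designed with knowledge of the memory sizes, and each machine uses its own optimal strategy. Giving the fixed trees $\alpha$ times more fast memory reduces these bounds by only a factor $\alpha$. For arbitrary DAGs, we prove the upper bounds of the first row relative to the PRBP optimum plus $n$.

The construction is a random union of small complete bipartite graphs. A small memory should process these one at a time. A large memory should ignore them and process large sets of sources at once. The two methods group the terms of each sum differently, and the main work is to rule out every compromise between them. For this, we show that any choice of trees has a characteristic scale, and that this scale identifies a memory size at which the trees are inefficient.

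\section{Related Work}

Partial computations were introduced into red-blue pebbling by Sobczyk~\cite{partial}. We use the version of~\cite{prbp}, which compares RBP and PRBP at one given memory size. That paper also notes that a prescribed order of the inputs can be modeled by splitting nodes. A later work on attention~\cite[Appendix~A.3]{attention} recommends PRBP as a way to avoid committing to particular summation trees. Our results quantify what this commitment can cost.

The closest negative result that we know is due to Bilardi and Peserico~\cite{portability}. They give computations for which every single \emph{schedule} is polynomially slower than optimal on one of two memory hierarchies. They also show that few schedules suffice for a wide class of hierarchies. Cache-oblivious algorithms~\cite{frigo}, including those for sparse matrices~\cite{yb}, likewise use one schedule on all machines, and Brodal and Fagerberg~\cite{bf} prove limits of this approach. Such lower bounds do not answer our question, because we fix only the arithmetic expression and leave the schedule free.

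Fixed reduction trees are used in practice to obtain bitwise reproducible results. For instance, Zhang et al.~\cite{tbik} use them to make language model inference independent of the number of GPUs, and they measure the overhead experimentally. Yang et al.~\cite{taming} describe the bitwise behavior of GPU kernels through their reduction trees. Another approach changes the arithmetic so that the order no longer matters~\cite{dn}. We are not aware of an earlier lower bound on the I/O lost by sharing summation trees between memory sizes.

Our proofs borrow three standard ideas. Cutting a strategy into subsequences with few I/O steps goes back to Hong and Kung~\cite{hk}. The tilings in Section~\ref{sec:ksizes} come from the edge partitions of~\cite{prbp}. The recursive order in Section~\ref{sec:allsizes} is the usual cache-oblivious blocking~\cite{frigo}.

\section{Pebbling With Fixed Summation Trees}

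We first recall PRBP~\cite{prbp}. A red pebble is \emph{light} if slow memory holds the same value, and \emph{dark} otherwise. A load puts a light red pebble on a node with a blue pebble. A save turns a dark red pebble into a light red and a blue one.

A \emph{partial compute} step marks an unmarked edge $(u,v)$. It requires that all in-edges of $u$ are marked, that $u$ has a red pebble, and that $v$ has either a red pebble or no pebble. Afterwards, $v$ has only a dark red pebble. Light red pebbles can always be deleted. A dark red pebble can only be deleted from a non-sink whose out-edges are all marked. In the end, all edges must be marked and all sinks must be blue. For $r\ge 2$, we write $\OPT(r)$ for the optimal PRBP cost of the DAG $G$ with $r$ red pebbles.

\begin{definition}
A \emph{plan} $\cT$ for $G$ assigns to each non-source node $v$ a rooted tree $T_v$, in which every inner node has two children, and the leaves correspond one-to-one to the in-edges of $v$.

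The DAG $G_\cT$ consists of the sources of $G$ and these trees, directed towards their roots. The root of $T_v$ is identified with $v$, and the leaf of an edge $(u,v)$ has the single in-neighbor $u$. We write $\FIX(\cT,r)$ for the optimal RBP cost of $G_\cT$ with $r+2$ red pebbles.
\end{definition}

A leaf represents a term, and an inner node represents an addition. The two extra pebbles hold the intermediate values that a partial compute step hides. We allow re-computation in $\FIX$, but our upper bounds do not use it. A tree that adds a list of items one at a time is called a \emph{chain}. The items can be leaves or subtrees.

\begin{definition}
For a set $R$ of memory sizes, let
\[ \price(G,R) \,=\, \min_{\cT}\, \sup_{r\in R}\, \frac{\FIX(\cT,r)}{\OPT(r)} \, . \]
Let $\price_k(G)$ be the maximum of this over all $R$ with $|R|\le k$, and let $\price_\infty(G)$ be its value for $R=\{2,3,\dots\}$.
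\end{definition}

Our main result involves the exponents
\[ \gamma_k=\frac{k-1}{3k-2} \, , \quad \delta_k=\frac{k-1}{2k-1} \, , \quad \gamma_\infty=\frac13 \, , \quad \delta_\infty=\frac12 \, . \]

\begin{theorem} \label{th:main}
Let $k\in\{2,3,\dots\}\cup\{\infty\}$.
\begin{enumerate}[label=(\roman*), leftmargin=2em, topsep=4pt, itemsep=2pt]
 \item The maximum of $\price_k(G)$ over one-level DAGs with at most $n$ nodes is $\Omega(n^{\gamma_k}/\log^4 n)$ and $O(n^{\gamma_k}\log n)$.
 \item Its supremum over one-level DAGs of in-degree at most $\Delta$ is $\Omega(\Delta^{\delta_k}/\log^4 \Delta)$ and $O(\Delta^{\delta_k}\log \Delta)$.
\end{enumerate}
For $k=\infty$, both upper bounds hold without the logarithm.
\end{theorem}

All hidden constants in this paper are absolute; in particular, they do not depend on $k$. Logarithms are in base $2$, and we write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$.

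\section{Basic Properties}

We start by confirming that one memory size causes no loss.

\begin{proposition} \label{prop:chain}
Consider a PRBP strategy of cost $C$ with $r$ red pebbles. Let $\cT$ be the plan whose trees are chains in the order in which the strategy marks the edges. Then $\FIX(\cT,r)\le C$. In particular, $\price_1(G)\le 1$.
\end{proposition}

\begin{proof}
Represent the current value of $v$ by the corresponding node of its chain, and copy all saves, loads and deletions. When $(u,v)$ is marked, compute its leaf. Unless this is the first in-edge of $v$, also compute the next chain node, and then delete the red pebbles from the leaf and from the previous chain node. This needs at most two extra pebbles.
\end{proof}

We call an order of the edges \emph{valid} if, for every node, all in-edges precede all out-edges.

\begin{proposition} \label{prop:basic}
Let $r\ge 2$.
\begin{enumerate}[label=(\roman*), leftmargin=2em, topsep=4pt, itemsep=2pt]
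 \item Every plan satisfies $\FIX(\cT,r)\le 5m$. Every valid edge order can be followed in PRBP at cost at most $3m$.
 \item We have $m\le r\cdot(\OPT(r)+n)$.
 \item In a one-level DAG, both $\OPT(r)$ and $\FIX(\cT,r)$ are at least $n$, and $m\le 2r\cdot\OPT(r)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), load the operands of each step and save its result. This costs $2$ per leaf and $3$ per inner node in $G_\cT$, and at most $3$ per edge in PRBP.

For (ii), call a maximal time interval in which a node has a red pebble a \emph{red period}. Each red period starts with a load or with the first partial compute step into its node. Hence an optimal strategy has at most $\OPT(r)+n$ of them. Just after an edge is marked, both endpoints are in a red period; charge the edge to the one that started later. The other endpoint was red when this period started, so each period is charged fewer than $r$ times.

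For (iii), every source must be loaded and every sink must be saved. The last claim then follows from (ii).
\end{proof}

\section{The Lower Bound} \label{sec:lower}

The lower bounds of Theorem~\ref{th:main} come from the following family of examples.

\begin{theorem} \label{th:lower}
Let $2\le a\le g$ be powers of two, let $\lambda=\log(g^2a)$, and assume $a\ge\lambda^4$. There is a one-level DAG with at most $2ga^2$ nodes and in-degree $ga/4$ that has the following property. For all integers $k\ge2$ and $\alpha\ge1$, there is a set $R$ of at most $k$ memory sizes such that every plan $\cT$ satisfies
\[ \max_{r\in R}\, \frac{\FIX(\cT,\alpha r)}{\OPT(r)} \,=\, \Omega\!\left( \frac{\min\left(a,\; g/a^{1/(k-1)}\right)}{\alpha\,\lambda^4} \right) . \]
\end{theorem}

We first develop a tool that applies to trees of any shape, and then describe the construction.

\subsection{Windows}

Consider a plan for a one-level DAG, and draw each tree in the plane. A \emph{window} is a set of consecutive leaves of one tree, in left-to-right order. A window \emph{lies in} a set $U$ of sources if the in-neighbors of all its leaves belong to $U$.

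\begin{lemma} \label{lem:windows}
Let $\cW$ be a family of pairwise disjoint windows, and let $s\le n$. Assume that at most $\beta s$ windows of $\cW$ lie in any set of at most $2s$ sources. Then every RBP strategy for $G_\cT$ with $s$ red pebbles costs at least $|\cW|/(2\beta+8)$.
\end{lemma}

\begin{proof}
Let the cost be $C$, so $C\ge n\ge s$. Cut the strategy into $t=\lceil C/s\rceil\le 2C/s$ subsequences with at most $s$ I/O steps each. Let $A_i$ be the set of nodes that are red when subsequence $i$ starts or are loaded during it. Then $|A_i|\le 2s$.

We select one compute step for each tree node, from the roots downwards. For a root, select its first computation. For a child $y$ of a node $x$, select the last computation of $y$ before the step selected for $x$. Color each tree node by the subsequence that contains its selected step, and call a tree edge \emph{cut} if its endpoints have different colors.

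If $x$ has color $i$ and its child $y$ has another color, then $y\in A_i$. Since $y$ has only one parent, there are at most $2st$ cut edges. Also, the in-neighbor of a leaf of color $i$ is a source, so it belongs to $A_i$. Hence at most $\beta st$ windows of $\cW$ have all their leaves in one color.

Every other window contains two consecutive leaves of different colors, and the tree path between them has a cut edge. The leaves below a tree edge form an interval, so this edge separates at most two pairs of consecutive leaves. As the windows are disjoint, there are at most $4st$ such windows. Altogether, $|\cW|\le(\beta+4)st\le(2\beta+8)C$.
\end{proof}

\subsection{The construction}

Fix $a$, $g$ and $\lambda$ as in Theorem~\ref{th:lower}. Since $\lambda\ge3\log a\ge3$, the assumption gives $a\ge81$, and hence $\lambda\ge16$. Let
\[ N=ga^2, \qquad M=g^2a=2^\lambda, \qquad p=\frac{1}{ga} \, , \qquad \Delta=\frac{ga}{4} \, . \]
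We take $N$ sources, $N$ sinks and $M$ \emph{blocks}. The blocks are auxiliary objects, and not nodes of the DAG. Each source \emph{belongs to} each block with probability $p$, and each sink \emph{selects} each block with probability $p$, all independently. In expectation, a block has $a$ sources and is selected by $a$ sinks, and a sink selects $g$ blocks.

For a set $U$ of sources and a block $b$, let $d_U(b)$ be the number of sources of $b$ in $U$. For a set $H$ of blocks and a sink $v$, let $d_H(v)$ be the number of blocks in $H$ that $v$ selects.

\begin{lemma} \label{lem:random}
With positive probability, all of the following hold.
\begin{enumerate}[label=(P\arabic*), leftmargin=2.5em, topsep=4pt, itemsep=2pt]
 \item Each block has at most $2a$ sources and is selected by at most $2a$ sinks. Each source belongs to at most $2g$ blocks. The blocks selected by any sink cover at least $\Delta$ sources.
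 \item For every set $U$ of sources,
 \[ \textstyle\sum_b \big(d_U(b)-2p|U|-\lambda\big)_+ \le 2\lambda|U| \, . \]
 \item For every set $H$ of blocks,
 \[ \textstyle\sum_v \big(d_H(v)-2p|H|-\lambda\big)_+ \le 2\lambda|H| \, . \]
 \item For every set $U$ of sources, if $H$ is the set of blocks that meet $U$, then the sum in (P3) is at most $2\lambda|U|$.
\end{enumerate}
\end{lemma}

The proof is a union bound, given in Appendix~\ref{app:random}. We fix an outcome with these properties. Each sink $v$ receives edges from exactly $\Delta$ of the sources covered by its selected blocks. We \emph{label} an edge $(u,v)$ with one block that contains $u$ and is selected by $v$. Finally, we discard the unused sources. The resulting DAG $G$ has $N\le n\le2N$ nodes and $m=N\Delta=Ma^2/4$ edges.

\begin{lemma} \label{lem:opt}
We have $\OPT(r)=O(m/r)$ for $2\le r\le a$, and $\OPT(r)=O(N^2/r)$ for $2\le r\le N$.
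\end{lemma}

\begin{proof}
Consider a set of edges between at most $q$ sources and at most $q$ sinks, where $q\ge r$. Load these sources in groups of $r-1$. For each group, load, update and save the relevant sinks one at a time. This marks the edges at cost at most $q+2q\lceil q/(r-1)\rceil=O(q^2/r)$.

For the first bound, apply this to the edges of each label with $q=2a$. For the second, apply it to all edges with $q=N$.
\end{proof}

The first strategy sums the inputs of a sink block by block, whereas the second one interleaves the blocks. A plan could compromise by taking about $\ell$ inputs from each block at a time. Intuitively, a memory of size well below $ga\ell$ rarely holds $\ell$ sources of the same block, so at this size the plan needs one I/O step for every $\ell$ terms. The next two lemmas make this precise for arbitrary plans.

\subsection{Rich windows}

The leaves of a plan inherit the labels of their edges.

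\begin{definition}
A window is \emph{$\ell$-rich} if at least $4\lambda$ different labels occur at least $\ell$ times each in it.
\end{definition}

We first show that no plan can avoid rich windows.

\begin{lemma} \label{lem:many}
For every plan, there is an integer $\ell\in[a]$ and a family of at least $m/(64\lambda^3\ell)$ pairwise disjoint $\ell$-rich windows.
\end{lemma}

\begin{proof}
For each $w\in\{1,2,4,\dots,\Delta\}$, split the leaves of every tree into $\Delta/w$ \emph{aligned} windows of length $w$. For a leaf $e$, let $\mu_w(e)$ be the number of occurrences of its label in its aligned window of length $w$. Let $\Lambda$ be the power of two with $8\lambda^2\le\Lambda<16\lambda^2$.

Consider the ratio $w/\mu_w(e)$. It equals $1$ for $w=1$, and it at most doubles when $w$ doubles. For $w=\Delta$, (P1) shows that it is at least $\Delta/(2a)=g/8\ge\lambda^4/8>\Lambda$. Let $w(e)$ be the first length at which the ratio is at least $\Lambda$. For $w=w(e)$, we then have
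\begin{equation} \label{eq:mult}
 \frac{w}{2\Lambda} \,<\, \mu_w(e) \,\le\, \frac{w}{\Lambda} \, .
\end{equation}

There are at most $\log\Delta\le\lambda$ possible values of $w(e)$. Fix a value $w$ that is taken by at least $m/\lambda$ leaves, and call these leaves \emph{typical}. Let $\cW$ consist of the aligned windows of length $w$ with at least $w/(2\lambda)$ typical leaves. The other aligned windows of this length contain at most $m/(2\lambda)$ typical leaves in total, so $|\cW|\ge m/(2\lambda w)$.

Let $\ell=\lceil w/(2\Lambda)\rceil$. By the upper bound in~\eqref{eq:mult}, the typical leaves of a window in $\cW$ have at least $\Lambda/(2\lambda)\ge4\lambda$ different labels. By the lower bound, each of these labels occurs at least $\ell$ times, so the window is $\ell$-rich. The bound on $|\cW|$ follows from $w\le2\Lambda\ell\le32\lambda^2\ell$. Finally, $w/(2\Lambda)$ is an integer power of two, and it is smaller than $2a$ by~\eqref{eq:mult} and (P1). Hence $\ell\le a$.
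\end{proof}

On the other hand, few rich windows lie in a small set of sources.

\begin{lemma} \label{lem:few}
Let $\ell\ge1$ be an integer and $U$ a set of sources. Assume that
\begin{enumerate}[label=(\roman*), leftmargin=2em, topsep=4pt, itemsep=2pt]
 \item $|U|\le2a$, or
 \item $\ell\ge4\lambda$ and $|U|\le ga\ell/8$.
\end{enumerate}
Then in any plan, a family $\cW$ of pairwise disjoint $\ell$-rich windows that lie in $U$ has size at most $8\lambda|U|/\ell$.
\end{lemma}

\begin{proof}
Let $H_j=\{b : d_U(b)\ge j\}$. For a set $H$ of blocks, define its \emph{excess} as $\ex(H)=\sum_v(d_H(v)-2\lambda)_+$, which is monotone in $H$. We first show that
\begin{equation} \label{eq:excess}
 2\lambda\ell\cdot|\cW| \,\le\, \sum_{j\ge1}\ex\big(H_{\max(j,\ell)}\big) \, .
\end{equation}

Fix a sink $v$, and let $z_v$ be the number of windows of $\cW$ in $T_v$. Sort the blocks of $H_\ell$ that $v$ selects by non-increasing $d_U$, and call those after the first $2\lambda$ \emph{late}.

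Different leaves of $T_v$ have different sources. Hence a label that occurs at least $\ell$ times in one of the $z_v$ windows belongs to $H_\ell$. Each of these windows has at least $4\lambda$ such labels, and therefore at least $2\lambda\ell$ leaves with late labels. On the other hand, a label $b$ occurs at most $d_U(b)$ times in these windows together. Thus
\[ 2\lambda\ell\cdot z_v \,\le \sum_{b\text{ late}} d_U(b) \,=\, \sum_{j\ge1}\big(d_{H_{\max(j,\ell)}}(v)-2\lambda\big)_+ \, , \]
where the $j$-th term on the right counts the late blocks with $d_U(b)\ge j$. Summing over $v$ gives~\eqref{eq:excess}.

It remains to bound the right side of~\eqref{eq:excess} by $16\lambda^2|U|$. Let $h=4\lambda$ in case (i), and $h=\ell$ in case (ii). In both cases $2p|U|+\lambda\le h/2$, so (P2) implies
\begin{equation} \label{eq:heavy}
 \sum_{b\in H_h} d_U(b) \,\le\, 4\lambda|U| \, .
\end{equation}

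In case (i), (P1) gives $|H_1|\le 2g|U|\le4ga$. Hence every $H\subseteq H_1$ satisfies $2p|H|+\lambda\le8+\lambda\le2\lambda$. Now (P4) gives $\ex(H_1)\le2\lambda|U|$, and (P3) gives $\ex(H_j)\le2\lambda|H_j|$ for all $j$. By monotonicity and~\eqref{eq:heavy}, the right side of~\eqref{eq:excess} is at most
\[ 4\lambda\cdot\ex(H_1)+2\lambda\sum_{j>4\lambda}|H_j| \,\le\, 8\lambda^2|U|+8\lambda^2|U| \, . \]

In case (ii), \eqref{eq:heavy} gives $|H_\ell|\le4\lambda|U|/\ell\le\lambda ga/2$. Hence every $H\subseteq H_\ell$ satisfies $2p|H|+\lambda\le2\lambda$, and so $\ex(H)\le2\lambda|H|$ by (P3). The right side of~\eqref{eq:excess} is then at most
\[ 2\lambda\sum_{j\ge1}\big|H_{\max(j,\ell)}\big| \,=\, 2\lambda\sum_{b\in H_\ell}d_U(b) \,\le\, 8\lambda^2|U| \, . \qedhere \]
\end{proof}

\subsection{Choosing the memory sizes}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
If $\alpha>a/4$, it suffices to obtain a ratio of at least $1$. We can take $R=\{n\}$, since $\OPT(n)=n\le\FIX(\cT,\alpha n)$.

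Otherwise, let $\ell_j=a^{(j-1)/(k-1)}$ for $j\in[k-1]$, and let $R$ consist of
\[ r_0=\left\lfloor\frac{a}{2\alpha}\right\rfloor \quad\text{and}\quad r_j=\left\lfloor\frac{ga\ell_j}{32\alpha}\right\rfloor \text{ for } j\in[k-1] \, . \]
These sizes are between $2$ and $N$. They also satisfy $\alpha r_0+2\le a$ and $\alpha r_j+2\le ga\ell_j/16$.

Given a plan $\cT$, take $\ell$ and $\cW$ from Lemma~\ref{lem:many}. Suppose that $s\le a$, or that $\ell\ge4\lambda$ and $s\le ga\ell/16$. Then $s\le n$, and Lemma~\ref{lem:few} allows us to apply Lemma~\ref{lem:windows} with $\beta=16\lambda/\ell$. Hence every strategy for $G_\cT$ with $s$ red pebbles costs at least
\begin{equation} \label{eq:cost}
 \frac{|\cW|}{32\lambda/\ell+8} \,\ge\, \frac{m}{512\,\lambda^3\,(4\lambda+\ell)} \, .
\end{equation}

If $\ell<4\lambda$, we use the size $r_0$. By~\eqref{eq:cost}, $\FIX(\cT,\alpha r_0)=\Omega(m/\lambda^4)$, while $\OPT(r_0)=O(\alpha m/a)$ by Lemma~\ref{lem:opt}. The ratio is $\Omega(a/(\alpha\lambda^4))$.

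If $\ell\ge4\lambda$, let $j\in[k-1]$ be the largest index with $\ell_j\le\ell$. Since $\ell\le a$, we have $\ell\le\ell_j\cdot a^{1/(k-1)}$. Now~\eqref{eq:cost} and Lemma~\ref{lem:opt} give
\[ \FIX(\cT,\alpha r_j)=\Omega\!\left(\frac{Nga}{\lambda^3\ell}\right), \qquad \OPT(r_j)=O\!\left(\frac{\alpha Na}{\ell_j}\right) . \]
The ratio is $\Omega\big(g/(\alpha\lambda^3a^{1/(k-1)})\big)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
Let $k$ be finite. For (i), let $a$ be the largest power of two that is at most $(n/4)^{\gamma_k}$. For (ii), let $a$ be the largest power of two that is at most $\Delta^{\delta_k}$. In both cases, let $g$ be the smallest power of two that is at least $a^{k/(k-1)}$.

In (i), this gives $2ga^2\le n$ and $\lambda=O(\log n)$. In (ii), it gives $ga/4\le\Delta$ and $\lambda=O(\log\Delta)$. Since $\gamma_k,\delta_k\ge1/4$, the condition $a\ge\lambda^4$ holds once $n$ or $\Delta$ exceeds an absolute constant. Theorem~\ref{th:lower} then gives a ratio of $\Omega(a/(\alpha\lambda^4))$, which is the claim for $\alpha=1$.

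For $k=\infty$, apply this with $k=\lceil\log n\rceil$ or $k=\lceil\log\Delta\rceil$. Then $n^{\gamma_k}=\Omega(n^{1/3})$ or $\Delta^{\delta_k}=\Omega(\Delta^{1/2})$, respectively.
\end{proof}

\section{Matching Upper Bounds}

\subsection{All memory sizes} \label{sec:allsizes}

When the plan has to serve all sizes, chains suffice, and we can even keep the same edge order on every machine.

\begin{theorem} \label{th:all}
Every DAG has a valid edge order that, for every $r\ge2$, can be followed in PRBP with $r$ red pebbles at cost
\[ O\!\left(\min\left(\sqrt{m/n},\; n^2/m\right)\right)\cdot\big(\OPT(r)+n\big) \, . \]
\end{theorem}

\begin{proof}
We give one order for each term of the minimum.

Let $r^*\ge2$ be the smallest size with $\OPT(r^*)\le2\sqrt{mn}$. It exists because $\OPT(n)\le n$ and $m\ge n/2$. Take the edge order of an optimal strategy for $r^*$. For $r\ge r^*$, this order costs at most $2\sqrt{m/n}\cdot n$. For $r<r^*$, it costs at most $3m\le\frac32\sqrt{m/n}\cdot\OPT(r)$.

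For the second order, number the nodes topologically, and pad the range to a power of two $n'<2n$. To list the edges within an interval, we list those within its left half, then those between the halves, and then those within its right half. To list the edges between two intervals, we recurse on the four pairs of halves. The resulting order is valid.

Let $q$ be the largest power of two that is at most $\min(r/2,n')$. The edges within one aligned interval of length $q$ are consecutive in our order, and so are the edges between two such intervals. Each of these at most $(n'/q)^2$ groups involves at most $2q\le r$ nodes, so it can be marked at cost at most $4q$. The total is $O(n^2/r+n)$, and $n^2/r\le(n^2/m)(\OPT(r)+n)$ by Proposition~\ref{prop:basic}.
\end{proof}

The minimum is at most $(m/n)^{1/3}(n^2/m)^{1/3}=n^{1/3}$, and also at most $\sqrt\Delta$ if the in-degree is at most $\Delta$. In one-level DAGs we have $\OPT(r)\ge n$. Together with Proposition~\ref{prop:chain}, this proves the upper bounds of Theorem~\ref{th:main} for $k=\infty$.

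\subsection{A given number of memory sizes} \label{sec:ksizes}

With only $k$ sizes, we can do better by building trees that different machines evaluate in different orders. The next theorem completes the proof of Theorem~\ref{th:main}.

\begin{theorem} \label{th:k}
For every integer $k\ge2$ and every one-level DAG $G$ of in-degree at most $\Delta$, where $\Delta\ge2$, we have
\[ \price_k(G)=O\big(\min(n^{\gamma_k},\,\Delta^{\delta_k})\cdot\log\Delta\big) \, . \]
\end{theorem}

An \emph{$r$-tiling} is a partition of the edges into \emph{tiles}, each incident to at most $r-2$ sources. Its \emph{weight} is the number of pairs formed by a tile and a node incident to it.

\begin{lemma} \label{lem:tiling}
For $r\ge4$, every one-level DAG has an $r$-tiling of weight at most $20\cdot\OPT(r)$.
\end{lemma}

\begin{proof}
Let $C=\OPT(r)$. As in~\cite[Section~6.1]{prbp}, cut an optimal strategy into $\lceil C/r\rceil$ subsequences with at most $r$ I/O steps each, and consider the edges marked in one of them. Their sources are red at its start or loaded during it, and their sinks are red at its end or saved during it. So there are at most $2r$ of each.

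Splitting these sources into at most four groups of size at most $r-2$ gives tiles of total weight at most $\min(10r,4n)$. If $C\ge r$, there are at most $2C/r$ subsequences. Otherwise there is only one, and $4n\le4C$.
\end{proof}

For $r\le3$, Proposition~\ref{prop:basic} shows that every plan has $\FIX(\cT,r)\le30\cdot\OPT(r)$. We may therefore assume that the sizes are $4\le r_1<\dots<r_k$. For $h\in[k]$, let $C_h=20\cdot\OPT(r_h)$, so that $C_1\ge\dots\ge C_k\ge n$. Let $\cP_h$ be the $r_h$-tiling of Lemma~\ref{lem:tiling}, and let $\kappa_h(v)$ be the number of its tiles that are incident to a sink $v$. Then $\sum_v\kappa_h(v)\le C_h$. We also let $\cP_{k+1}$ consist of one tile with all the edges, so $\kappa_{k+1}(v)=1$.

\begin{lemma} \label{lem:half}
Let $Z$ be a non-empty set of sinks with average in-degree $D$. There are trees for at least half of the sinks in $Z$ that, for every $h\in[k]$, can be evaluated with $r_h+2$ red pebbles at total cost $O\big(\min(n/D,\,D^{\delta_k})\big)\cdot C_h$.
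\end{lemma}

\begin{proof}
For the bound $n/D$, fix an order of the sources, and give each sink in $Z$ a chain in this order. At size $r=r_h$, load the sources in consecutive groups of $r-1$, and update the sinks for each group. By Proposition~\ref{prop:chain}, the cost is at most
\[ n+2|Z|\left\lceil\frac{n}{r-1}\right\rceil \,\le\, 3n+\frac{4n|Z|}{r} \, . \]
This is $O(n/D)\cdot C_h$, because $D\le n$ and $D|Z|\le m\le2r\cdot\OPT(r)$.

For the other bound, let $\sigma=D^{1/(2k-1)}$ and $\rho=\sigma^{k-1}=D^{\delta_k}$. Define $c_h=C_h/|Z|$ for $h\in[k]$, and $c_{k+1}=1$. This sequence is non-increasing. Any trees for $Z$ can be evaluated at cost at most $5D|Z|$, which is at most $5\rho C_h$ whenever $c_h\ge\sigma^k$. If this holds for all $h\in[k]$, we are done. Otherwise, let $i$ be the first index with $c_i<\sigma^k$. Only the sizes with $h\ge i$ remain to be handled.

\emph{Choosing a second tiling.} We claim that some $j\in\{i+1,\dots,k+1\}$ satisfies
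\begin{equation} \label{eq:gap}
 c_i\,c_j\le\rho\,c_{j-1} \qquad\text{and}\qquad c_j\le\rho \, .
\end{equation}
If $c_i\le\rho$, take $j=k+1$. Otherwise, let $\eta=c_i/\rho$. Then $1<\eta<\sigma$, so $c_i=\eta\rho>\eta^k$. Since $c_i$ is the product of the at most $k$ ratios $c_{j-1}/c_j$ with $j>i$, one of these ratios is at least $\eta$. Take the largest such $j$. The first inequality follows from $c_ic_j=\rho\eta c_j$. The second holds because $c_j$ is a product of at most $k-1$ ratios below $\eta$.

\emph{The trees.} We keep the sinks $v\in Z$ with $\kappa_j(v)\le2c_j$. By Markov's inequality, these are at least half of $Z$. Split the in-edges of such a sink into \emph{cells}, where two edges are in the same cell if they share both their tile of $\cP_i$ and their tile of $\cP_j$. The total number of cells is at most $2c_j\sum_v\kappa_i(v)\le2c_jC_i$.

The tree $T_v$ has three layers of chains. The first sums the edges of each cell. The second sums the cells within each tile of $\cP_j$. The third sums the results of these tiles.

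\emph{Sizes with $i\le h<j$.} For each tile of $\cP_i$, load its sources, and compute and save the sum of each cell in it. This uses at most $r_i+1$ red pebbles. Then evaluate the remaining inner nodes at a cost of $3$ each. There are fewer such nodes than cells, so by~\eqref{eq:gap} the total cost is at most
\[ C_i+8c_jC_i \,\le\, 9c_ic_j|Z| \,\le\, 9\rho\,C_{j-1} \,\le\, 9\rho\,C_h \, . \]

\emph{Sizes with $j\le h\le k$.} For each tile of $\cP_j$, load its sources. For each kept sink incident to this tile, evaluate the corresponding subtree of the first two layers, and save its root. This needs four pebbles besides the at most $r_j-2$ on the sources: two for running sums, one for a leaf and one for a new node. Then evaluate the third layer at a cost of $3$ per node. By~\eqref{eq:gap}, the total cost is at most $4C_j=4c_j|Z|\le4\rho\,C_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:k}]
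Since $\gamma_k=\delta_k/(1+\delta_k)$, we always have $\min(n/D,D^{\delta_k})\le\min(n^{\gamma_k},\Delta^{\delta_k})$. Apply Lemma~\ref{lem:half} up to $\lceil\log\Delta\rceil$ times, each time to the sinks that have no tree yet. At most $n/\Delta$ sinks remain. They have at most $n$ in-edges, so arbitrary trees for them cost at most $5n\le5\cdot\OPT(r_h)$. Each machine evaluates these groups of trees one after the other.
\end{proof}

The dependence on $n$ extends to general DAGs by a divide-and-conquer argument, given in Appendix~\ref{app:general}.

\begin{corollary} \label{cor:general}
For every DAG and every set $R$ of $k\ge2$ memory sizes, there is a plan $\cT$ such that for all $r\in R$,
\[ \FIX(\cT,r)=O(n^{\gamma_k}\log^2n)\cdot\big(\OPT(r)+n\big) \, . \]
\end{corollary}

\section{Conclusion and Discussion}

At any one memory size, the cost of PRBP can be matched by RBP on a suitably split DAG, with two extra pebbles. We have shown that no single splitting need do this for several sizes, and we have found the exponent of the loss on one-level DAGs for every number of sizes.

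\subsection{Variants of the model}

One could fix the entire edge order instead of only the trees. By Proposition~\ref{prop:chain}, our lower bounds also apply to this stricter requirement. When all sizes must be served, Theorem~\ref{th:all} shows that it does not increase the worst-case exponent on one-level DAGs. In this sense, fixing the arithmetic is already as expensive as fixing the schedule.

It matters that the terms of the sums reuse their data. Suppose that each term also reads a private source, like a stored matrix entry in the matrix-vector DAG of~\cite{prbp}. Then loading the sources already costs $\Omega(m)$, and every plan is within a constant factor of optimal by Proposition~\ref{prop:basic}.

\subsection{Practical remarks and open questions}

Order-independent accumulators~\cite{dn} achieve reproducibility without restricting the summation order. If an accumulator takes a constant number of words, any PRBP strategy can be run this way with a constant-factor increase in memory and I/O. Theorem~\ref{th:lower} shows that fixed trees offer no such guarantee. Our examples are random and asymptotic, however, and we do not claim that a similar loss occurs on typical inputs.

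We leave open the logarithmic gap in Theorem~\ref{th:main}, and the task of finding an explicit construction. For general DAGs, our upper bounds compare to $\OPT(r)+n$. It remains to determine the worst-case price when $\OPT(r)$ is much smaller than $n$.

\appendix

\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lem:random}} \label{app:random}

For (P1), the first three quantities are binomial with means $a$, $a$ and $g$. By the Chernoff bound, each exceeds twice its mean with probability at most $e^{-a/3}$. A sink selects fewer than $g/2$ blocks with probability at most $e^{-g/8}$. Given a selection of at least $g/2$ blocks, the number of covered sources is binomial with mean at least
\[ N\big(1-e^{-1/(2a)}\big) \,\ge\, \frac{N}{3a} \,=\, \frac{ga}{3} \, , \]
so it is below $ga/4$ with probability at most $e^{-ga/96}$. Since $N\le M=2^\lambda$, property (P1) fails with probability at most $5\cdot2^\lambda e^{-a/8}$. This is less than $1/2$, as $a\ge\lambda^4$ and $\lambda\ge16$.

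For the other properties, let $X$ be binomial with mean $\mu$. Then $\mathbb{E}\,2^X\le e^\mu\le2^{2\mu}$, and hence
\[ \mathbb{E}\,2^{(X-2\mu-\lambda)_+} \,\le\, 1+2^{-2\mu-\lambda}\,\mathbb{E}\,2^X \,\le\, 1+2^{-\lambda} \, . \]
If $S$ is a sum of at most $2^\lambda$ independent variables of the form $(X-2\mu-\lambda)_+$, it follows that $\mathbb{E}\,2^S\le e$. By Markov's inequality, $\Pr[S>2\lambda q]\le e\cdot2^{-2\lambda q}$ for every $q\ge1$.

For a fixed $U$, the sum in (P2) has this form. The same holds for a fixed $H$ in (P3). For (P4), condition on which sources belong to which blocks. Then $U$ determines $H$, and the selections of the sinks are still independent, so this sum also has the required form.

The three properties are trivial for empty sets. There are at most $2^{\lambda q}$ sets of $q$ sources, and at most $2^{\lambda q}$ sets of $q$ blocks. Thus one of (P2)--(P4) fails with probability at most $3e\sum_{q\ge1}2^{-\lambda q}<1/2$. \qed

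\subsection{Proof of Corollary~\ref{cor:general}} \label{app:general}

Number the nodes topologically, and halve the range recursively as in Theorem~\ref{th:all}. For each interval $I$ of the recursion, let $G_I$ be the one-level DAG formed by the edges from the left half of $I$ to its right half. These DAGs partition the edges of $G$, and each node belongs to at most $\lceil\log n\rceil$ of them.

Fix $r\in R$ and an optimal PRBP strategy for $G$. It induces a strategy for $G_I$ that marks the edges of $G_I$ in the same order. In each red period of a node, the induced strategy loads the node when it is first needed, if it already has a value. At the end of the period, it saves the node if necessary and deletes its red pebble. This costs at most $2$ per red period. As there are at most $\OPT(r)+n$ red periods, the PRBP optima of all the $G_I$ add up to $O(\log n)\cdot(\OPT(r)+n)$.

Apply Theorem~\ref{th:k} to each $G_I$ and the set $R$. A non-source node $v$ then has at most $\lceil\log n\rceil$ trees, which we join by a chain to form $T_v$. Each machine processes the $G_I$ in the recursive order: the left half of $I$, then $G_I$, and then the right half. It evaluates the joining chain of $v$ as soon as the last $G_I$ with an in-edge of $v$ is finished, and hence before $v$ is used as a source. These chains cost $O(n\log n)$ in total, and the bound follows. \qed

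\end{document}
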